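# Minimax optimality of modal regression for ultrahigh-dimensional linear models under log-Lipschitz nonignorable nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $s$-sparse linear regression with nonignorable missing response when neither an instrument nor a propensity model is available. The log-propensity is Lipschitz in the response with constant $L$, and a proportion $\alpha$ of the responses may be corrupted. Both bounds hold in root mean square over the covariates. For sub-Gaussian designs that remain nondegenerate among respondents, and symmetric unimodal errors with a regular peak and a logarithmic moment, we construct an unweighted modal regression estimator that runs in time $O(np\log^2n)$. It uses bounds on $s$, $\alpha$ and one regularity constant, and it adapts to $L$ and to the shape of the peak. When $e_n=(s\log p/n)^{1/2}$ and $\alpha$ are small, its error matches, up to constants, a minimax lower bound that holds separately for each such error density with a bounded regular score. For small $L$, the rate is $e_n+\alpha+L$ under Student errors and $e_n+\alpha+(Le_n^2)^{1/3}+(L\alpha)^{1/2}$ under Laplace errors.

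We also obtain an exact constant. This requires fixed $s$, bounded coefficients, no corruption, a uniform Lipschitz bound, covariates in $[-1,1]$ that reach the corners, and explicit conditions linking $L$, the error law and the response probability. The minimax coordinatewise error then tends to the point $B$ where the error score first exceeds $L$, and conditional modes attain it. Uniformly consistent variable selection is possible if and only if the minimum signal exceeds $2B$.

**Keywords:** variable selection; ultrahigh-dimensional data; nonignorable missing response; modal regression; minimax bias

## 1. Introduction

When the number of covariates far exceeds the sample size, sparse linear models are usually fitted by penalization [1], often after feature screening [2]. Missing responses make this harder, especially when the chance of observing a response depends on its value. Such nonresponse is called nonignorable, or missing not at random (MNAR).

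The main approach to MNAR data specifies the propensity score, for example by exponential tilting [3], and identifies it with a nonresponse instrument [4, 5]. Wang et al. [6] select the instrument from the data, assuming that one exists. Without an instrument, Miao et al. [7] obtained identification in normal models, and Song [8] found the minimax rate in a Gaussian–probit model of fixed dimension.

A second approach bounds the departure from ignorability and leaves its form unspecified [9]. Ma et al. [10] developed a minimax theory of this kind, which includes normal linear regression. Verchand et al. [11] gave a nearly optimal polynomial-time regression estimator for Gaussian covariates and errors. Their mechanisms may be arbitrarily rough but have bounded likelihood ratios, and consistency comes from Gaussian tails.

Xiao and Shi [12] asked for variable selection that handles ultrahigh dimension, MNAR responses, heavy tails and outliers together, at a feasible cost. They estimate a sparse semiparametric propensity with screened instruments, and insert its inverse into the modal objective of Yao et al. [13]. Their theory assumes a sub-Gaussian response and a polynomial rate for the estimated propensity. In their procedure the weights deal with nonresponse, and the modal loss deals with outliers.

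In this paper, we show that the modal loss also deals with nonresponse, and does so optimally when the only available information is a Lipschitz bound on the log-propensity. The reason is that the log-density of an observed response is the log-density of the error plus the log-propensity, up to a constant. Adding a function of slope at most $L$ can move a peak only to a point where the original slope is at most $L$. Lee [14] introduced mode regression because truncation away from the peak leaves the mode unchanged; see also Wang and Yao [15] for random truncation. We know of no earlier minimax property of the mode under selection.

There are two contributions. First, under the assumptions of Section 3, we determine the joint cost of dimension, nonignorability and outliers, and attain it in nearly linear time without knowing $L$ (Theorems 1 and 2). Second, for fixed sparsity, bounded covariates and a class of error laws described in Section 5, we determine the exact minimax bias and the exact selection threshold (Theorem 3). This is the counterpart, for nonresponse and the mode, of Huber's theorem [16] that the median has minimax bias under contamination.

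Section 2 defines the model and the estimators, and Section 3 states their properties. Section 4 discusses tuning, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Variable selection procedure

### 2.1. Nonignorable nonresponse with bounded sensitivity

Let $(x_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(x,Y,\delta)$, where

$$Y=x^T\beta+\varepsilon,\qquad P(\delta=1\mid x,Y=y)=\pi(x,y),\tag{2.1}$$

$x\in\mathbb R^p$, and $Y$ is available only if $\delta=1$. The active set is $A_0=\{j:\beta_j\ne0\}$. We say that $\pi$ has *sensitivity* $L$ if, for some function $\ell\ge0$,

$$\pi(x,y')\le e^{\ell(x)|y-y'|}\pi(x,y)\ \text{ for all }y,y',\qquad E\ell(x)^2\le L^2.\tag{2.2}$$

No smoothness or sparsity in $x$ is imposed. Missingness at random corresponds to $L=0$. The model $\pi=\{1+\psi(x)e^{\zeta y}\}^{-1}$ used in [3, 5, 12] has sensitivity $|\zeta|$ for every $\psi\ge0$. Condition (2.2) also permits nonmonotone mechanisms and interactions between $x$ and $y$.

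To allow for outliers, let the recorded data be independent copies of $(x,\tilde\delta,\tilde\delta\tilde Y)$. Given $x$, the law of $(\tilde\delta,\tilde\delta\tilde Y)$ is within total variation distance $\tau(x)$ of that of $(\delta,\delta Y)$, where

$$E\tau(x)^2\le\alpha^2.\tag{2.3}$$

The covariates are uncorrupted, as in [17]. Here the contamination probability may vary with them.

### 2.2. The annealed modal estimator

Let $\phi$ be the standard normal density, $\phi_h=\phi(\cdot/h)/h$ and $\rho(u)=u\phi(u)$. The gradient of the unweighted modal objective $n^{-1}\sum_i\tilde\delta_i\phi_h(\tilde Y_i-x_i^Tb)$, multiplied by $h^2$, is

$$\hat G_h(b)=\frac1n\sum_{i=1}^n\tilde\delta_i\,\rho\Big(\frac{\tilde Y_i-x_i^Tb}{h}\Big)x_i.$$

Given a sparsity bound $s$, put

$$e_n=(s\log p/n)^{1/2},\qquad \nu(h)=\max\{e_n(h\wedge1)^{1/2},\alpha\}.$$

The estimator uses constants $\kappa,\eta,\theta,\lambda$, specified in Section 4.2. Let $k=\kappa s$. The operator $\mathcal H_k$ keeps the $k$ entries of largest absolute value and sets the others to zero. We write $\|v\|$ for the Euclidean norm, and $\|v\|_*$ for the Euclidean norm of the $3k$ largest entries in absolute value.

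Start from $b_0=0$, and put $R_t=n\theta^t$. While $R_t>e_n$, perform the following steps.

**Step 1.** Let $h_t$ be the smallest $h\in\{R_0,\dots,R_t\}$ such that $\|\hat G_h(b_t)\|_*\ge\lambda\nu(h)$.

**Step 2.** If there is no such $h$, set $b_{t+1}=b_t$. Otherwise set

$$b_{t+1}=\mathcal H_k\Big(b_t+\eta R_t\frac{\hat G_{h_t}(b_t)}{\|\hat G_{h_t}(b_t)\|_*}\Big).\tag{2.4}$$

The last iterate is denoted by $\hat\beta$.

### 2.3. The sliced modal estimator

The exact constant is attained by a second estimator, intended for fixed $s$, covariates in $[-1,1]$ and $\alpha=0$. For an index set $J$, an index $j$ and a sign $\sigma$, define the cell

$$\mathcal C(J,j,\sigma)=\{x:|x_j-\sigma|\le h,\ |x_l-1|\le h\text{ for }l\in J\setminus\{j\}\}.$$

Let $\hat m(J,j,\sigma)$ be the smallest maximizer over $m$ of $\sum_i\delta_iI\{x_i\in\mathcal C(J,j,\sigma)\}\phi_h(Y_i-m)$, or zero if the cell has no respondent. Define

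$$\check\beta_j=\min_{|J|\le s}\ \max_{|J'|\le s}\ \frac{\hat m(J\cup J',j,1)-\hat m(J\cup J',j,-1)}2.\tag{2.5}$$

For either estimator, given a minimum signal $\beta_{\min}>0$, we select the variables whose estimated coefficients exceed $\beta_{\min}/2$ in absolute value.

## 3. Theoretical properties

Throughout, $3\le n\le p$ and $1\le s\le\sqrt p$. The *score* of a positive density $f$ is $S=-f'/f$. A *profile* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(u)/u$ is nonincreasing. It describes the peak of the error density: $\omega(u)=u\wedge1$ is a rounded peak, and $\omega\equiv1$ is a corner. Fix $K\ge1$ and a profile $\omega$.

**A1:** $|A_0|\le s$, $\|\beta\|\le n$, and $E\exp\{(x^Tv)^2/K^2\}\le2$ for all unit vectors $v$.

**A2:** $E\{\delta(x^Tv)^2\}\ge1/K$ for all unit vectors $v$.

**A3:** Given $x$, the error has a symmetric, absolutely continuous density $f_x$, with $E\{\log(1+|\varepsilon|)\mid x\}\le K$ and

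$$K^{-1}\omega(u)I(u\le1)\le-f_x'(u)\le K\omega(u)\quad\text{for almost every }u>0.$$

**A4:** $E(x^Tv)^2\ge8/K$ for all unit vectors $v$, and $f_x=f>0$ does not depend on $x$. Its score is locally absolutely continuous on $(0,\infty)$, where $|S(u)|\le K\omega(u)$ and $|S'(u)|\le K\omega(u)/(u\wedge1)$.

Assumption A2 does not require the propensity to be bounded away from zero. Assumption A3 allows heteroscedasticity and errors without a mean. Assumption A4 is used only for the lower bound, and it requires tails at least as heavy as exponential ones.

Define

$$\Lambda=\max\{L,e_n,\alpha\},\qquad h_*=\max\{(e_n/\Lambda)^{2/3},(\alpha/\Lambda)^{1/2}\}\le1,\tag{3.1}$$

$$\omega_*(u)=\frac{u\,\omega(u\vee h_*)}{u\vee h_*},\qquad r_n(a)=\sup\{u\in(0,1]:\omega_*(u)\le a\Lambda\}.\tag{3.2}$$

Thus $\omega_*$ is the profile made linear on $(0,h_*)$, and $r_n(a)$ is the point where it reaches $a\Lambda$, capped at one.

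**Theorem 1.** *There are constants $c_0,C>0$ and tuning constants, depending only on $K$, with the following property. Suppose that (2.2), (2.3) and A1–A3 hold, and that $e_n\vee\alpha\le c_0$. Then, with probability at least $1-2/p$,*

$$\|\hat\beta-\beta\|\le Cr_n(C).$$

*On this event the selected set equals $A_0$ if $\min_{j\in A_0}|\beta_j|\ge\beta_{\min}>2Cr_n(C)$.*

**Theorem 2.** *There are constants $c_0,c>0$, depending only on $K$, with the following property. Fix any design distribution and error density satisfying A1, A3 and A4, and let $e_n\vee\alpha\le c_0$. Then every estimator $\bar\beta$ satisfies*

$$\sup P\{\|\bar\beta-\beta\|\ge cr_n(c)\}\ge1/2,$$

*where the supremum is over the coefficients, mechanisms and contaminations allowed by A1, A2, (2.2) and (2.3). Every selection rule also fails with probability at least $1/2$ for some such model in which all nonzero coefficients are at least $cr_n(c)/\sqrt s$.*

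The lower bound applies even to procedures that know $f$, $L$ and the design distribution, none of which is given to $\hat\beta$. For estimation, the two bounds differ only in their constants. For selection, the same is true when $s$ is fixed.

We turn to the exact constant. Fix $s$, $L>0$ and $\pi_0\in(0,1)$.

**A5:** $x\in[-1,1]^p$. For each $h>0$ there is $\chi(h)>0$, not depending on $n$, such that any set of at most $2s+1$ coordinates lies coordinatewise within $h$ of any prescribed signs with probability at least $\chi(h)$.

**A6:** $f$ is a fixed positive symmetric density, and $\log f$ is Lipschitz with $\bar S=\sup|S|\le K$. The number $B=\inf\{u>0:S(u)>L\}$ satisfies $2B\le K$,

$$f(u)\min\{e^{L(u-B)},e^{LB}/\pi_0\}<f(B)\quad\text{for }u>B,\tag{3.3}$$

$$|S(u)-S(u')|\le2L\ \text{ for }|u-u'|\le2B,\qquad \pi_0\le e^{-2B\bar S}.\tag{3.4}$$

Assumption A5 allows dependent covariates. Assumption A6 is verified for standard error laws in Section 5. Let $\mathcal Q$ be the class of uncontaminated models with the given design in which:

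- $|A_0|\le s$ and $\|\beta\|_1\le K$;
- (2.2) holds with $\ell\equiv L$, and $\pi(x,x^T\beta)\ge\pi_0$;
- each $\log f_x$ is Lipschitz, and its score satisfies $S(|u|)\le\operatorname{sign}(u)S_x(u)\le K$ almost everywhere.

The errors in $\mathcal Q$ may therefore be skewed and heteroscedastic, provided that they are at least as peaked as $f$.

**Theorem 3.** *Suppose that A5 and A6 hold, $s$ is fixed and $\log p=o(n)$. Let $h=h_n\to0$ slowly enough that $e_n/\{h_n\chi(h_n)\}\to0$.*

*(i) For every $\xi>0$, $\ \sup_{\mathcal Q}P(\|\check\beta-\beta\|_\infty>B+\xi)\to0$.*

*(ii) For every $n$ and every estimator $\bar\beta$, $\ \sup_{\mathcal Q}P(\|\bar\beta-\beta\|_\infty\ge B)\ge1/2$.*

*(iii) Fix $\beta_{\min}>0$. Uniformly consistent selection over the models in $\mathcal Q$ with $|\beta_j|\ge\beta_{\min}$ for all $j\in A_0$ is possible if and only if $\beta_{\min}>2B$.*

*The impossibility statements remain true when it is known that $f_x=f$.*

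The estimator $\check\beta$ uses none of $f$, $L$ and $\pi_0$. Over this class, no weighting or imputation method improves on the conditional mode, even by a constant factor.

## 4. Algorithm

### 4.1. Selection of the bandwidth

Suppose that the current error is $R\le h\le1$. Lemmas 1 and 2 show that $\hat G_h$ consists of a signal of order $Rh\omega(h)$, a nonresponse bias of order at most $Lh^2$, and a sampling and outlier error of order at most $\nu(h)$. For $h\le h_*$ we have $Lh^2\le\nu(h)$. A gradient that passes the test in Step 1 at such a bandwidth is therefore mostly signal. Taking the smallest bandwidth that passes exploits this without knowing $h_*$.

The rule is related to Lepski's method [18] and to testing derivatives across scales [19]. Iterative hard thresholding is analyzed in [20], the use of $k$ larger than $s$ follows [21], and geometrically decreasing normalized steps are classical [22].

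### 4.2. Selection of tuning parameters

Let $c_1,C_1,C_2$ be the constants in Lemmas 1 and 2, and put $\mu=c_1/C_1$. Take $\eta=\mu/4$, and an integer $\kappa\ge2$ large enough that

$$\theta=\{1+(\kappa-1)^{-1/2}\}(1-\eta^2)^{1/2}<1.$$

Finally, take $\lambda=4(C_1+C_2)/\mu$. These choices are sufficient for the theory and have not been optimized. There are $O(\log n)$ iterations, each with $O(\log n)$ bandwidths, so the cost is $O(np\log^2n)$. The estimator (2.5) requires $O(p^{2s+1})$ univariate modes.

## 5. Examples

**Rounded peaks.** Student errors with any degrees of freedom, and logistic errors, satisfy the conditions on $f$ in A3 and A4 with $\omega(u)=u\wedge1$. For $L\le1$, the minimax rate is

$$e_n+\alpha+L.$$

The upper bound also covers the normal and mixed normal errors considered in [12].

**Sharper peaks.** If $S(u)=\omega(u)=(u\wedge1)^\gamma$ for $u>0$, with $0<\gamma<1$ and $L\le1$, the rate is $\Lambda^{1/\gamma}+\Lambda h_*^{1-\gamma}$. For Laplace errors, $\omega\equiv1$. When $L$, $e_n$ and $\alpha$ are below a constant, the rate is

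$$\Lambda h_*\asymp e_n+\alpha+(Le_n^2)^{1/3}+(L\alpha)^{1/2}.\tag{5.1}$$

In particular, if $\alpha=0$, a fixed small amount of nonignorability of unknown form permits consistent estimation, at the rate $(s\log p/n)^{1/3}$.

A shrinking bandwidth matters here. Take $x\equiv1$, $\beta=0$ and $\pi=1/(1+e^{-Ly})$. Any fixed odd function $\rho_0$ that is positive on $(0,\infty)$, with $E|\rho_0(\varepsilon)|<\infty$, satisfies

$$E\{\delta\rho_0(Y)\}=\tfrac12E\{\rho_0(\varepsilon)\tanh(L\varepsilon/2)\}>0.$$

Hence the complete-case equations for least squares, median regression, Huber regression and fixed-bandwidth modal regression are all biased.

**Exact thresholds for concave scores.** Let $S$ be bounded, nondecreasing and concave on $(0,\infty)$, as for logistic and Laplace errors. Let $L<\bar S$ and $\pi_0\le e^{-2B\bar S}$, and take $K$ large. Since $S>L$ on $(B,\infty)$, (3.3) holds. Oddness and concavity give $|S(u+d)-S(u-d)|\le2S(d)$ for $d>0$, which proves (3.4).

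For standard logistic errors the threshold is therefore $2B=4\operatorname{artanh}L$. For standard Laplace errors it is zero for every $L<1$. If $L\ge1$, construction (A.8) below works with any sufficiently small shift in place of $2B$, so $\beta$ is not identified. Thus $L=1$ is the exact boundary for consistency under Laplace errors.

**Exact thresholds for Student errors.** For $t(m)$ errors, $S(u)=(m+1)u/(m+u^2)$. If $L<\bar S=(m+1)/(2\sqrt m)$, the roots of $S=L$ are $B<\sqrt m$ and $m/B$. Hence (3.3) holds when $\pi_0\ge e^{LB}f(m/B)/f(B)$. For $0<d\le\sqrt m$ and $w=m+d^2$,

$$\frac{|S(u+d)-S(u-d)|}{2S(d)}=\frac{|w^2-wu^2|}{w^2+2(m-d^2)u^2+u^4}\le1.$$

Thus A6 holds, for large $K$, whenever

$$e^{LB}f(m/B)/f(B)\le\pi_0\le e^{-2B\bar S}.$$

This range contains any given $\pi_0\in(0,1)$ once $L$ is small. For $t(3)$ errors and $L=0.3$, the largest tilt simulated in [12], it contains $[0.001,0.58]$, and the threshold is $2B\approx0.458$.

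## 6. Conclusions

Under the stated assumptions, unweighted modal regression is minimax against log-Lipschitz nonresponse. Its accuracy is governed by the peak of the error density, and the rate bound needs only a logarithmic moment.

The lower bounds concern the whole class (2.2), so a valid instrument or a correct propensity model may allow smaller errors. For growing $s$, the estimation bounds match, but the selection bounds differ by a factor $\sqrt s$. We have not determined the exact constant for growing $s$ or in the presence of outliers.

## Appendix: Proofs of theorems

Until the proof of Theorem 3, $c$ and $C$ denote positive constants depending only on $K$. We use the following elementary facts.

- A1 gives $E(x^Tv)^2\le K^2$ and $E|x^Tv|^{2j}\le2\,j!K^{2j}$ for unit $v$.
- Under A3, $f_x$ is a $K$-Lipschitz density, so $f_x\le\sqrt K$.
- Since $\pi\le1$, (2.2) gives $|\pi(x,y)-\pi(x,y')|\le\ell(x)|y-y'|$.
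- A profile is continuous and satisfies $\omega(u)\le\omega(h)(1+u/h)$. Also $\omega(h)\ge h$ for $h\le1$.

Let $G_h(b)=E[\delta\rho\{(Y-x^Tb)/h\}x]$, computed under the uncontaminated law, and write $\Delta=\beta-b$.

**Lemma 1.** *Under (2.2) and A1–A3, there are $h_0\ge2$ and $0<c_1\le C_1$, depending only on $K$, such that the following hold.*

*(i) If $h\ge h_0$ and $h/2\le\|\Delta\|\le h$, then $G_h(b)^T\Delta\ge c_1\|\Delta\|$ and $\|G_h(b)\|\le C_1$.*

*(ii) If $L\le c_1$ and $0<\|\Delta\|\le h\le h_0$, there is a vector $M$ with*

$$\|G_h(b)-M\|\le C_1Lh^2,\quad M^T\Delta\ge c_1h\omega(h)\|\Delta\|^2,\quad \|M\|\le C_1h\omega(h)\|\Delta\|.$$

*Proof.* Put $D=x^T\Delta$ and $Z=D/\|\Delta\|$, so that $Y-x^Tb=\varepsilon+D$ and $|D|/h\le|Z|$. By A1 and A2, there is $z_0=z_0(K)$ with

$$E\{\delta Z^2I(|Z|\le z_0)\}\ge1/(2K).\tag{A.1}$$

For $u\ge0$ and $m>0$ we have $(u/m)\wedge1\le\log(1+u)/\log(1+m)$. Hence A3 gives

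$$E\{(|\varepsilon|/m)\wedge1\mid x\}\le K/\log(1+m).\tag{A.2}$$

(i) Since $|\rho(u)-\rho(u')|\le|u-u'|\wedge1$, (A.1) and (A.2) yield

$$\frac{G_h(b)^T\Delta}{\|\Delta\|}\ge E\{\delta\rho(D/h)Z\}-\frac{C}{\log(1+h)}\ge\frac{\phi(z_0)}{4K}-\frac{C}{\log(1+h)}.$$

Choose $h_0$ so that this is at least $\phi(z_0)/(8K)$ for $h\ge h_0$. The norm bound holds because $\rho$ is bounded.

(ii) Define

$$\pi_x=\pi(x,x^T\beta),\qquad \Gamma_x(D)=\int\rho\Big(\frac{u+D}h\Big)f_x(u)\,du,\qquad M=E\{\pi_x\Gamma_x(D)x\}.$$

Replacing $\pi(x,x^T\beta+u)$ by $\pi_x$ changes $E[\delta\rho\{(\varepsilon+D)/h\}\mid x]$ by at most

$$\sqrt K\,\ell(x)\int\Big|\rho\Big(\frac{u+D}h\Big)\Big||u|\,du\le\sqrt K\,\ell(x)h^2(1+|Z|).$$

Hölder's inequality and A1 give $\|G_h(b)-M\|\le CLh^2$.

Integration by parts and symmetry give

$$\Gamma_x(D)=h\int_0^\infty\Big\{\phi\Big(\frac{u-D}h\Big)-\phi\Big(\frac{u+D}h\Big)\Big\}\{-f_x'(u)\}\,du.$$

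This is odd in $D$, so let $D\ge0$. The first factor in the integrand equals $2\phi(u/h)e^{-D^2/(2h^2)}\sinh(uD/h^2)\ge0$. Its integral is at most $D$, and its integral against $u/h$ equals $D$. Since $-f_x'(u)\le K\omega(h)(1+u/h)$, we get $\Gamma_x(D)\le2Kh\omega(h)D$, which bounds $\|M\|$.

For a lower bound, restrict the integral to $0<u\le h/h_0$. There $-f_x'(u)\ge u\omega(h)/(Kh)$. Using $\sinh z\ge z$, we obtain, for either sign of $D$,

$$D\,\Gamma_x(D)\ge ch\omega(h)D^2e^{-Z^2/2}.\tag{A.3}$$

Finally, (A.2) gives $|P(\delta=1\mid x)-\pi_x|\le m\ell(x)+K/\log(1+m)$ for every $m>0$. Choose $m$ large and then $c_1$ small. For $L\le c_1$, (A.1) implies $E\{\pi_xZ^2I(|Z|\le z_0)\}\ge1/(4K)$. With (A.3), this proves the bound on $M^T\Delta$. □

**Lemma 2.** *Assume A1, A3, (2.3) and $e_n\le1$, and choose $\kappa,\theta$ as in Section 4.2. There is $C_2=C_2(K)$ such that, with probability at least $1-2/p$,*

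$$\|\hat G_h(b)-G_h(b)\|_*\le C_2\nu(h)$$

*for all $h=R_t>e_n$ and all $k$-sparse $b$ with $\|b\|\le2n$.*

*Proof.* Fix $h$, $b$ and a unit vector $v$. Put $W=\tilde\delta\rho\{(\tilde Y-x^Tb)/h\}$, so $|W|\le1/2$. Contamination changes $E(W\mid x)$ and $E(|W|\mid x)$ by at most $\tau(x)$. Therefore

$$\|E\hat G_h(b)-G_h(b)\|\le C\alpha,\qquad E(|W|\mid x)\le C(h\wedge1)+\tau(x).$$

By Cauchy–Schwarz, $E|Wx^Tv|^j\le j!C^j\{(h\wedge1)+\alpha\}$ for $j\ge2$. Bernstein's inequality [23, Theorem 2.10] gives, with probability at least $1-2e^{-z}$,

$$|v^T\{\hat G_h(b)-E\hat G_h(b)\}|\le C\big[\{(h\wedge1)+\alpha\}z/n\big]^{1/2}+Cz/n.$$

If $z$ is a constant multiple of $s\log p$, the right side is at most $C\nu(h)$. Here we use $e_n\sqrt\alpha\le e_n^2+\alpha$ and $e_n^2\le\nu(h)$.

Let $v$ range over $1/2$-nets of the unit spheres of the coordinate subspaces of dimension at most $3k$. Let $b$ range over $p^{-4}$-nets of the balls of radius $2n$ in those of dimension at most $k$. There are at most $p^{Cs}$ triples $(h,b,v)$. A union bound proves the claim at all net points $b$, except with probability $1/p$.

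By Markov's inequality, $n^{-1}\sum_i\|x_i\|^2\le K^2p^2$ except with probability $1/p$. Since $1/h\le p$, both $\hat G_h$ and $G_h$ are then $K^2p^3$-Lipschitz in $b$. The discretization error is at most $2K^2/p\le2K^2e_n^2\le2K^2\nu(h)$. □

**Lemma 3.** *Let $b$ be $k$-sparse, $\|g\|_*\le1$, and $b^+=\mathcal H_k(b+\eta Rg)$. Then $\|b^+-b\|\le2\eta R$. Suppose also that $\|\Delta\|\le R$, and that either $\|\Delta\|\le R/2$ or $g^T\Delta\ge2\eta\|\Delta\|$. Then $\|\beta-b^+\|\le\theta R$.*

*Proof.* Let $J$ be the set of $k$ retained indices, and let $I=J\cup A_0\cup\operatorname{supp}b$, so $|I|\le3k$. Put $z=b+\eta Rg_I$, where $g_I$ is the restriction of $g$ to $I$. Then $b^+$ is a best $k$-sparse approximation of $z$. Hence $\|b^+-b\|\le2\|z-b\|\le2\eta R$.

If $\|\Delta\|\le R/2$, then $\|z-\beta\|^2\le(1/2+\eta)^2R^2\le(1-\eta^2)R^2$, because $\eta\le1/4$. Otherwise,

$$\|z-\beta\|^2\le R^2-4\eta^2R\|\Delta\|+\eta^2R^2\le(1-\eta^2)R^2.$$

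Now $\|b^+-\beta\|\le\|z-\beta\|+\|z_{A_0\setminus J}\|$. Each entry of $z$ in $A_0\setminus J$ is no larger in absolute value than any entry in $J\setminus A_0$. The latter set has at least $k-s$ elements, and $z=z-\beta$ on it. Thus $\|z_{A_0\setminus J}\|^2\le s\|z-\beta\|^2/(k-s)$, and the claim follows. □

**Proof of Theorem 1.** Work on the event of Lemma 2, with $c_0$ small enough that $3k\le p$. Choose $a_1\ge1\vee c_1^{-1}$ such that $c_1a_1/4\ge\lambda+C_1+C_2$. Put $\bar R=r_n(a_1)$ if $r_n(a_1)<1$, and $\bar R=h_0$ otherwise. Since $\omega_*(u)\le u/h_*$ and $\Lambda h_*\ge e_n$, we have $\bar R\ge e_n$. We claim that

$$R_t>\bar R\ \text{ and }\ \|\beta-b_t\|\le R_t\quad\Longrightarrow\quad\|\beta-b_{t+1}\|\le R_{t+1}.\tag{A.4}$$

Write $\Delta=\beta-b_t$. The hypothesis gives $\|b_t\|\le2n$, so Lemma 2 applies. If $\|\Delta\|\le R_t/2$, Lemma 3 proves (A.4), with $g=0$ when no bandwidth passes. Assume from now on that $\|\Delta\|>R_t/2$.

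It suffices to show that $h_t$ exists and that $\hat G=\hat G_{h_t}(b_t)$ satisfies, for some vector $M$,

$$M^T\Delta\ge\mu\|M\|\|\Delta\|,\qquad \|\hat G-M\|_*\le(\mu/4)\|\hat G\|_*.\tag{A.5}$$

Indeed, $\Delta$ is $3k$-sparse, so (A.5) gives

$$\hat G^T\Delta\ge\{\mu(1-\mu/4)-\mu/4\}\|\hat G\|_*\|\Delta\|\ge2\eta\|\hat G\|_*\|\Delta\|,$$

and Lemma 3 applies.

*Case 1: $R_t>h_0$.* Lemmas 1(i) and 2 give

$$\|\hat G_{R_t}(b_t)\|_*\ge c_1-C_2\nu(R_t)\ge\lambda\nu(R_t)$$

for small $c_0$, because $\nu\le c_0$. Thus $h_t=R_t$, and (A.5) holds with $M=G_{R_t}(b_t)$.

*Case 2: $\bar R<R_t\le h_0$.* Here $r_n(a_1)<1$ and $1\ge\omega_*(R_t)>a_1\Lambda$, so $L\le c_1$. Put $\bar\nu(h)=\nu(h)\vee\Lambda h^2$. The ratio $\nu(h)/h^2$ is decreasing and equals $\Lambda$ at $h_*$. Hence $\bar\nu(h)=\nu(h)$ for $h\le h_*$, and $\bar\nu(h)=\Lambda h^2$ for $h\ge h_*$.

For each grid point $h\in[R_t,h_0]$, the vector $M$ of Lemma 1(ii) satisfies the first inequality in (A.5), and

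$$\|\hat G_h(b_t)-M\|_*\le(C_1+C_2)\bar\nu(h).$$

By the choice of $\lambda$, it remains to show that $h_t\le h_0$ and $\|\hat G_{h_t}(b_t)\|_*\ge\lambda\bar\nu(h_t)$.

Let $\bar h$ be the smallest of $R_0,\dots,R_t$ that is at least $h_*$. Since $\theta>1/2$,

$$R_t\vee h_*\le\bar h\le R_t\vee2h_*\le h_0.$$

Thus $\omega(\bar h)/\bar h\ge\omega_*(R_t)/(2R_t)$. At this bandwidth,

$$\|M\|_*\ge\frac{M^T\Delta}{\|\Delta\|}\ge\frac{c_1}2\bar h\,\omega(\bar h)R_t\ge\frac{c_1}4\bar h^2\omega_*(R_t)\ge\frac{c_1a_1}4\bar\nu(\bar h).$$

Therefore $\|\hat G_{\bar h}(b_t)\|_*\ge\lambda\bar\nu(\bar h)$. So $h_t$ exists and $h_t\le\bar h$. If $h_t=\bar h$, we are done. Otherwise $h_t<h_*$, so $\bar\nu(h_t)=\nu(h_t)$, and the required inequality is the test in Step 1. This proves (A.4).

Since $\|\beta-b_0\|\le R_0$, induction gives $\|\beta-b_t\|\le\bar R$ at the first $t$ with $R_t\le\bar R$. This index is reached because $\bar R\ge e_n$. By Lemma 3, all later steps together move the iterate by at most $2\eta\bar R/(1-\theta)$. Since $\bar R\le h_0r_n(a_1)$, the error bound follows. The selection statement follows from $\|\hat\beta-\beta\|_\infty<\beta_{\min}/2$. □

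**Proof of Theorem 2.** Let $a\in(0,1)$ be a small constant. Put $\bar r=r_n(a)$, $r=a\bar r$, $U=-\log f$ and $d_0=(\log2)/K$. By continuity, $\omega_*(\bar r)\le a\Lambda$. Taking $c_0$ small ensures that $p$ is large.

Form $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ coordinates. Consider the vectors with one entry $r/\sqrt s$ in each block and zeros elsewhere. A greedy choice gives $N\ge q^s/(2^sq^{s/2})\ge p^{s/8}$ such vectors $\beta^1,\dots,\beta^N$, any two of which differ in at least $s/2$ blocks. They have norm $r$, distinct supports, and pairwise distances in $[r,2r]$. We construct admissible models for them such that every test of the index has error probability at least $1/2$ under one of the models. Both assertions then follow with $c=a/2$.

Each mechanism below lies in $[1/4,1]$ on an event $\{|D|\le d_0\}$ and vanishes elsewhere, where $D=x^Tv$ and $\|v\|\le2r$. By A1,

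$$P(|D|>d_0)\le Cr^6.\tag{A.6}$$

With A4 and Cauchy–Schwarz, this proves A2 when $a$ is small. Note also that $h_*<1$ implies $\Lambda=L$.

*Case 1: $\bar r>h_*$.* Then $\Lambda=L$ and $\omega(\bar r)\le aL$. We first check that

$$|S(u)-S(u')|\le4K\omega(d),\qquad d=|u-u'|>0.$$

If $d\ge1$ or $|u|\wedge|u'|\le d$, this follows from the bound on $|S|$ in A4. Otherwise $u$ and $u'$ have the same sign, and $|S'|\le K\omega(d)/d$ between them.

Put $m_j=x^T\beta^j$ and $D=m_1-m_2$. Under $\beta^1$, use

$$\pi^1(x,y)=\tfrac12I(|D|\le d_0)\{f(y-m_2)/f(y-m_1)\}^{1/2}.$$

Under $\beta^2$, interchange $m_1$ and $m_2$. Both mechanisms satisfy (2.2) with $\ell(x)=2K\omega(\bar r)(1+|D|/\bar r)$, whose root mean square is at most $CaL\le L$. Since $f(y-m_1)\pi^1=f(y-m_2)\pi^2$, the two observed laws coincide.

*Case 2: $\bar r\le h_*$.* Write $h=h_*$. Then

$$r\omega(h)/h\le a\Lambda,\qquad r\le a\Lambda,\qquad r\le ah.\tag{A.7}$$

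We split $U=U_0+V$, so that the mechanism can conceal a shift of $U_0$. If $h=1$, take $U_0=0$ and $V=U$. If $h<1$, take

$$V(u)=I(|u|\le h)\int_{-h}^u\{S(z)-zS(h)/h\}\,dz.$$

The integrand is odd, so $V$ is continuous, and $|V'(u)|\le2K\omega(h)I(|u|\le h)$. The function $U_0'$ equals $uS(h)/h$ on $[-h,h]$ and $S(u)$ elsewhere. It is bounded by $K$ and is Lipschitz with constant $K\omega(h)/h$.

Under $\beta^j$, put $D=x^T\beta^j$ and use

$$\pi^j(x,y)=\tfrac12I(|D|\le d_0)\exp\{U_0(y-D)-U_0(y)\}.$$

If $h=1$, this has sensitivity zero. If $h<1$, take $\ell(x)=K|D|\omega(h)/h$. By (A.7), its root mean square is at most $CaL\le L$.

Let $P_j$ be the resulting uncontaminated law of one observation. Let $P_0$ be the law for $\beta=0$ and $\pi\equiv1/2$. On $\{|D|\le d_0\}$, the subdensity of the observed response under $P_j$ is

$$\tfrac12f(y)\{1+w(y)\},\qquad w(y)=e^{V(y)-V(y-D)}-1.$$

The exponent is at most $2Kd_0$ in absolute value, so $|w(y)|\le C|V(y)-V(y-D)|$. Consequently,

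$$\int f|w|^m\le Ch\{|D|\omega(h)\}^m,\qquad m=1,2.$$

For $h=1$ this uses $|V'|\le K$. For $h<1$ it uses $f\le\sqrt K$ and $\|V-V(\cdot-D)\|_{L^m}\le|D|\|V'\|_{L^m}$.

Including the nonresponse atom, the conditional $\chi^2$-divergence of $P_j$ from $P_0$ is

$$\tfrac12\int fw^2+\tfrac12\Big(\int fw\Big)^2\le\int fw^2.$$

The conditional total variation distance is at most $\int f|w|$. On $\{|D|>d_0\}$, both are at most one. By (3.1), at least one of the following two alternatives holds.

(a) $\Lambda h^{3/2}=e_n$. Then (A.6) and (A.7) give

$$\mathrm{KL}(P_j\|P_0)\le Cr^2\omega(h)^2h+Cr^6\le Ca^2\Lambda^2h^3=Ca^2e_n^2.$$

By Fano's inequality [24, Chapter 2], every test has average error probability at least

$$1-\frac{n\max_j\mathrm{KL}(P_j\|P_0)+\log2}{\log N}.$$

This is at least $1/2$ for small $a$ and large $p$.

(b) $\Lambda h^2=\alpha$. The conditional total variation distance has root mean square at most

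$$Cr\omega(h)h+Cr^3\le Ca\Lambda h^2\le\alpha.$$

Thus $P_0$ is an admissible contamination of every $P_j$, and the recorded data can have the same law under all the hypotheses. □

**Proof of Theorem 3.** Constants may now depend on all the fixed quantities, but not on $n$ or on the model in $\mathcal Q$.

(i) Put $g_x(u)=f_x(u)\pi(x,x^T\beta+u)$. Since $\log f_x$ is $K$-Lipschitz, $f_x\le K/2$. Hence $g_x$ is Lipschitz with constant $K(K+L)/2$. The score condition gives $f_x(u)/f_x(0)\le f(u)/f(0)$, and integration yields $f_x(0)\ge f(0)$. Therefore

$$g_x(\pm B)\ge\pi_0f(0)e^{-(K+L)B}.$$

For $u>B$, the score condition, (2.2) and $\pi\le1$ give

$$\frac{g_x(\pm u)}{g_x(\pm B)}\le\frac{f(u)}{f(B)}\min\{e^{L(u-B)},e^{LB}/\pi_0\}.$$

The right side is continuous, is less than one by (3.3), and tends to zero as $u\to\infty$. Thus there is $\gamma=\gamma(\xi)>0$ such that

$$g_x(\pm u)\le g_x(\pm B)-\gamma\qquad\text{for all }u\ge B+\xi\text{ and all }x.$$

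Consider a cell $\mathcal C=\mathcal C(J,j,\sigma)$ with $J\supseteq A_0$ and $|J|\le2s$. Put $m_\sigma=\sigma\beta_j+\sum_{l\ne j}\beta_l$. On this cell, $|x^T\beta-m_\sigma|\le Kh$. The average $\bar g(u)=E\{g_x(u)\mid x\in\mathcal C\}$ inherits the gap $\gamma$, and

$$\sup_m\big|E\{\delta\phi_h(Y-m)\mid x\in\mathcal C\}-\bar g(m-m_\sigma)\big|\le Ch.$$

Let $F(y)=P(\delta=1,x\in\mathcal C,Y\le y)$, with empirical version $F_n$. The Dvoretzky–Kiefer–Wolfowitz inequality [25] gives $P(\|F_n-F\|_\infty>z)\le2e^{-2nz^2}$. There are at most $2p(p+1)^{2s}$ cells. Hence $\|F_n-F\|_\infty\le Ce_n$ for all of them, with probability tending to one uniformly over $\mathcal Q$. On this event, integration by parts and $\int|\phi_h'|\le1/h$ yield

$$\sup_m\Big|\frac{\sum_i\delta_iI(x_i\in\mathcal C)\phi_h(Y_i-m)}{nP(x\in\mathcal C)}-\bar g(m-m_\sigma)\Big|\le Ch+\frac{Ce_n}{h\chi(h)}.$$

For large $n$ this is less than $\gamma/2$, which forces $|\hat m(J,j,\sigma)-m_\sigma|\le B+\xi$.

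Since $(m_1-m_{-1})/2=\beta_j$, every contrast in (2.5) with $J\cup J'\supseteq A_0$ is within $B+\xi$ of $\beta_j$. Taking $J=A_0$ in the minimum gives $\check\beta_j\le\beta_j+B+\xi$. Taking $J'=A_0$ in each maximum gives $\check\beta_j\ge\beta_j-B-\xi$.

(ii) Let $f_x=f$ and $D=2Bx_1$. Pair $\beta^0=0$ and $\beta^1=(2B,0,\dots,0)^T$ with

$$\pi^0(x,y)=e^{-B\bar S}\Big\{\frac{f(y-D)}{f(y)}\Big\}^{1/2},\qquad \pi^1(x,y)=e^{-B\bar S}\Big\{\frac{f(y)}{f(y-D)}\Big\}^{1/2}.\tag{A.8}$$

Both mechanisms take values in $[e^{-2B\bar S},1]\subseteq[\pi_0,1]$. Their logarithmic derivatives in $y$ have absolute value $|S(y)-S(y-D)|/2\le L$ by (3.4). So both models belong to $\mathcal Q$. In each, the observed response has subdensity $e^{-B\bar S}\{f(y)f(y-D)\}^{1/2}$. The observed laws coincide while $\|\beta^1-\beta^0\|_\infty=2B$, which proves (ii).

(iii) If $\beta_{\min}>2B$, apply (i) with $\xi<\beta_{\min}/2-B$ and threshold $\check\beta$ at $\beta_{\min}/2$. If $0<\beta_{\min}\le2B$, both models in (ii) satisfy the signal condition. They have different active sets and the same observed law, so every selection rule fails with probability at least $1/2$ under one of them. □
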